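\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\NN}{\mathcal N}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Null-Controllability on a Sequence of Points\\
for the Heat Equation on a Half-Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper deals with the control system $w_t=w_{xx}+V(x,t)w$, $w(0,\cdot)=u$,
$x>0$, $t\in(0,T)$, with an arbitrary bounded real potential $V$ and a bounded
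control $u$. It is known that a nonzero initial state from $L^2(0,+\infty)$
cannot be steered to zero. We ask only that the end state vanish at given points
$x_k\uparrow+\infty$, and compare the gaps $x_{k+1}-x_k$ with
$\frac{4\pi T}{x_k}\bigl(1-\frac{c}{\ln^2x_k}\bigr)$. If the gaps are eventually
at most this quantity for some $c>\pi^2/32$, it is proved that the problem has no
solution for any nonzero initial state. If they are eventually at least this
quantity for $c=\pi^2/32$, it is proved to have a solution for a dense set of
initial states. Thus both constants $4\pi T$ and $\pi^2/32$ are sharp for each
such potential. The first result uses no boundary condition and is a backward
uniqueness theorem from discrete data at a single time. Examples are given.

\medskip
\noindent\textsl{Key words:} heat equation, null-controllability, backward
uniqueness, uniqueness set, Carleman estimate, interpolation.

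\medskip
\noindent\textsl{Mathematical Subject Classification 2020:} 93B05, 35K05, 35B60.
\end{abstract}

\section{Introduction}

Let $T>0$, and let $V\in L^\infty((0,+\infty)\times(0,T))$ be real. We study the
equation
\begin{align}
&w_t=w_{xx}+Vw,&& x\in(0,+\infty),\ t\in(0,T),\label{eq}\\
\intertext{with the boundary control}
&w(0,\cdot)=u,&& t\in(0,T),\label{bc}\\
\intertext{the initial state}
&w(\cdot,0)=w^0,&& x\in(0,+\infty),\label{ic}\\
\intertext{and the discrete steering condition}
&w(x_k,T)=0,&& k\in\N.\label{ec}
\end{align}
Here $u\in L^\infty(0,T)$, $w^0\in L^2(0,+\infty)$, and
$\Lambda=\{x_k\}_{k=1}^\infty$ is a strictly increasing sequence of positive
numbers tending to infinity.

For $V=0$, Fardigola and Khalina \cite{FK} obtained two results of opposite
character. Every initial state can be brought arbitrarily close to any target
\cite[Theorem 7.2]{FK}, but the equality $w(\cdot,T)=0$ is possible only for
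$w^0=0$ \cite[Theorem 6.2]{FK}. The second result builds on the work of Micu and
Zuazua \cite{MZ}. Our aim is to find how far it can be improved by thinning out
the set on which the end state is required to vanish.

The strongest forms of this obstruction known to us come from unique
continuation. Escauriaza, Seregin and \v Sver\'ak \cite{ESS} proved that a bounded
solution to \eqref{eq} with $w(\cdot,T)=0$ is trivial, whatever its boundary
values are. Escauriaza, Kenig, Ponce and Vega \cite{EKPV1} showed that it suffices
for $w(\cdot,T)$ to decay faster than every Gaussian. These theorems also cover
half-spaces and first-order terms, which we do not consider, but they need
information on the end state on a continuum. On the other hand, for the heat
equation on the whole space, an end state is not determined by its values on a
lattice \cite{WZZ}. Sequences of type $\sqrt k$ appear in Fourier uniqueness
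\cite{RV,KNS}, in discrete forms of Hardy's uncertainty principle \cite{RS,Lys},
and, along with denser sequences, in the study of Schr\"odinger evolutions that
vanish on discrete sets at two times \cite{KR,JPR}. We know of no corresponding
result for \eqref{eq} with a bounded potential.

In the present paper, two conditions on $\Lambda$ are considered. Each of them
is imposed for all sufficiently large $k$:
\begin{align}
x_{k+1}-x_k&\le\frac{4\pi T}{x_k}\left(1-\frac{c}{\ln^2x_k}\right)
&&\text{with some } c>\frac{\pi^2}{32};\label{dense}\\
x_{k+1}-x_k&\ge\frac{4\pi T}{x_k}\left(1-\frac{\pi^2}{32\ln^2x_k}
-\frac{c'}{\ln^3x_k}\right)&&\text{with some } c'\ge0.\label{sparse}
\end{align}
In Section \ref{p}, we construct Carleman weights from slowly varying curves in
the upper half-plane. In Section \ref{l}, we prove that, under \eqref{dense},
problem \eqref{eq}--\eqref{ec} is solvable only for $w^0=0$. More generally, a
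bounded or square integrable solution to \eqref{eq} is trivial if the numbers
$w(x_k,T)$ decay faster than every Gaussian (Theorem \ref{thA}). For such
solutions to \eqref{eq}, this strengthens the results of \cite{FK,ESS,EKPV1}
quoted above; the theorem of \cite{EKPV1} is used in the last step of the proof.
In Section \ref{c}, we prove that, under \eqref{sparse}, problem
\eqref{eq}--\eqref{ec} is solvable for a dense set of initial states. The zeros
in \eqref{ec} may even be replaced by any numbers of size $O(e^{-ax_k^2})$ with
$a>1/(8T)$ (Theorem \ref{thB}). Hence neither constant in \eqref{dense} can be
improved for any bounded real $V$. Sequences satisfying neither \eqref{dense} nor
\eqref{sparse} are not treated. Section \ref{ex} contains examples. In
particular, for $x_k=\sqrt k$ there is a \emph{maximal} time: the initial states
that can be steered to zero on $\Lambda$ are dense if $T\le1/(8\pi)$, and there
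are no nonzero ones if $T>1/(8\pi)$.

For $V=0$, the leading constant $4\pi T$ is within reach of classical function
theory, since $w(\sqrt z,T)$ is then holomorphic and of exponential type in a
half-plane. However, the Carlson--Fuchs uniqueness criterion for a half-plane
\cite{Fu} requires $\sum_{x_k<R}x_k^{-2}-(4\pi T)^{-1}\ln R$ to be unbounded
above, and this fails when equality holds in \eqref{dense}. For a general $V$,
the end state need not be analytic at all. Our proofs use real-variable
estimates. The idea of applying Wirtinger's inequality between neighbouring
nodes is taken from Kulikov, Nazarov and Sodin \cite{KNS}. Time-dependent
Gaussian weights, with complex Gaussians as extremal solutions, were used for
the heat equation in \cite{EKPV2}. We let the parameter of the Gaussian move
slowly with $\ln x$. This leads to a Riccati equation, and the constant
$\pi^2/32$ arises from it as in Kneser's oscillation test.

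\section{Notation}\label{n}

States, controls and solutions to \eqref{eq} are real. We extend $V$ by zero to
$\R^2$ and put $M=\|V\|_{L^\infty}$. By $\|\cdot\|$ we denote the $L^2$-norm with
respect to $(x,t)$, and by $C$, $\mu$ positive constants that may change from
line to line. The space $W_2^{2,1}$ consists of the functions $f$ with
$f,f_x,f_{xx},f_t\in L^2$. We fix $\chi\in C^\infty(\R)$ such that
$0\le\chi\le1$, $\chi=0$ on $(-\infty,1]$, and $\chi=1$ on $[2,+\infty)$.

Following \cite{FK}, by the solution to \eqref{eq}--\eqref{ic} we mean the
function $w\in C([0,T];L^2(0,+\infty))$ that satisfies \eqref{ic} and whose odd
extension $W$ satisfies $W_t=W_{xx}+V(|x|,t)W-2u\delta'$. For $V=0$ it is given
by \cite[(3.9)]{FK}. For a bounded $V$, existence and uniqueness follow from
Duhamel's formula by iteration.

We need the standard interior estimates \cite{LSU}. Denote
$\Pi_r(x,t)=(x-r,x+r)\times(t-r^2,t)$, $0<r\le1$. Let $w,g\in L^2(\Pi_r(x,t))$
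and $w_t-w_{xx}-Vw=g$ in the sense of distributions. Then
$w\in W^{2,1}_2(\Pi_{r/2}(x,t))$, $w$ is continuous on the closure of
$\Pi_{r/2}(x,t)$, and
\begin{equation}\label{int}
w(x,t)^2\le C(M)\,r^{-3}\iint_{\Pi_r(x,t)}\bigl(w^2+r^4g^2\bigr).
\end{equation}
If $g=0$, then $w_x$ is also continuous there, and $r^2w_x(x,t)^2$ obeys the same
bound. In particular, condition \eqref{ec} makes sense.

By $\Gamma(x,t;\xi,\tau)$ denote the fundamental solution for
$\partial_t-\partial_x^2-V$ on the whole axis. It solves the adjoint equation
with respect to $(\xi,\tau)$, $\tau<t$, and the comparison principle gives
\begin{equation}\label{gam}
e^{-M(t-\tau)}\le\sqrt{4\pi(t-\tau)}\;e^{\frac{(x-\xi)^2}{4(t-\tau)}}\,
\Gamma(x,t;\xi,\tau)\le e^{M(t-\tau)}.
\end{equation}
The Cauchy problem for this operator has at most one solution of growth
$O(e^{Cx^2})$. We also use the following three theorems.

\begin{theorem}[{\cite[Theorem 2]{EKPV1}}]\label{thE}
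Let $w$ be bounded and satisfy $|w_t-w_{xx}|\le M(|w|+|w_x|)$ in
$(x_0,+\infty)\times[t_0,t_1]$. If $w(x,t_1)=O(e^{-ax^2})$ as $x\to+\infty$ for
each $a>0$, then $w=0$ in this set.
\end{theorem}

\begin{theorem}[\cite{SS}]\label{thU}
If $v\in W^{2,1}_{2,\mathrm{loc}}(\R\times(0,1))$ satisfies $v_t+v_{xx}+Vv=0$ and
vanishes on $I\times(0,1)$ for a nonempty open interval $I$, then $v=0$.
\end{theorem}

\begin{theorem}[\cite{Ing}]\label{thI}
Let $0<\Omega_1<\Omega_2$, and let $\{y_j\}$ be a finite set of real numbers with
mutual distances at least $\pi/\Omega_1$. Then, for all complex $a_j$,
\[
\int_{-\Omega_2}^{\Omega_2}\Bigl|\sum_ja_je^{iy_j\sigma}\Bigr|^2d\sigma
\ge\frac{4\Omega_2}{\pi}\left(1-\frac{\Omega_1^2}{\Omega_2^2}\right)\sum_j|a_j|^2
\ge(\Omega_2-\Omega_1)\sum_j|a_j|^2.
\]
\end{theorem}

\section{Preliminary}\label{p}

Passing to the function $w(\sqrt T x,Tt)$, we may assume in all proofs that
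$T=1$. Denote
\[
s=2\ln x,\qquad s_k=2\ln x_k,\qquad \ell_k=x_{k+1}-x_k.
\]
The rescaling changes $\ln^{-2}x_k$ by $O(\ln^{-3}x_k)$. Therefore, for large
$k$, conditions \eqref{dense} and \eqref{sparse} imply, respectively,
\begin{align}
\frac\pi{\ell_k}&\ge\frac{x_k}4\left(1+\frac{c_1}{s_k^2}\right)
\quad\text{with some }c_1>\frac{\pi^2}8,\label{dense1}\\
\frac\pi{\ell_k}&\le\frac{x_k}4\left(1+\frac{\pi^2}{8s_k^2}
+\frac C{s_k^3}\right).\label{sparse1}
\end{align}

For a smooth real function $\psi(x,t)$, put
\[
Lf=e^{\psi}(\partial_t-\partial_x^2)(e^{-\psi}f),\qquad
Q=\psi_t+\psi_x^2,\qquad P=Q_t+2\psi_xQ_x+4\psi_{xx}Q,
\]
and let $L^*$ be the formal adjoint of $L$.

\begin{lemma}\label{lemC}
If $f\in W_2^{2,1}((R,+\infty)\times(0,1))$ vanishes outside a compact subset of
$(R,+\infty)\times(0,1]$, then
\begin{equation}\label{car1}
\int\bigl(f_x^2-Qf^2\bigr)\Big|_{t=1}dx+\iint(P+\psi_{xxxx})f^2
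\le\|Lf-2\psi_{xx}f\|^2.
\end{equation}
If $f\in C_0^\infty((R,+\infty)\times(-1,2))$, then
\begin{equation}\label{car2}
-\iint(P+\psi_{xxxx})f^2\le\|L^*f+2\psi_{xx}f\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The trace at $t=1$ is continuous from $W_2^{2,1}$ to $H^1$, so it suffices to
consider smooth $f$. Put $Af=f_t+2\psi_xf_x-\psi_{xx}f$ and $Sf=f_{xx}+Qf$. Then
$L-2\psi_{xx}=A-S$ and $L^*+2\psi_{xx}=-A-S$. In the first case, integration by
parts gives
\begin{align*}
-2\iint f_t\,Sf&=\int\bigl(f_x^2-Qf^2\bigr)\Big|_{t=1}dx+\iint Q_tf^2,\\
-4\iint\psi_xf_x\,Sf&=2\iint\psi_{xx}f_x^2+2\iint(\psi_xQ)_xf^2,\\
2\iint\psi_{xx}f\,Sf&=-2\iint\psi_{xx}f_x^2+\iint(\psi_{xxxx}+2\psi_{xx}Q)f^2.
\end{align*}
Hence the left-hand side of \eqref{car1} equals $-2\iint Af\,Sf\le\|Af-Sf\|^2$.
In the second case there is no boundary term, and the left-hand side of
\eqref{car2} equals $2\iint Af\,Sf\le\|Af+Sf\|^2$.
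\end{proof}

For $\Im z>0$ and $t\in\R$, define
\begin{equation}\label{zeta}
\zeta=\frac z{1-(1-t)z}=\frac{z-(1-t)|z|^2}{|1-(1-t)z|^2}.
\end{equation}
We have $\zeta_t=-\zeta^2$, $\zeta|_{t=1}=z$, and $\Im\zeta>0$. The function
$\zeta^{1/2}e^{-\zeta x^2/4}$ solves the heat equation. It is bounded at $t=0$
iff $|z-\frac12|\le\frac12$, and at $t=1$ the zeros of its real part are
asymptotically $2\pi/(x\Im z)$ apart. So the constant $4\pi$ corresponds to the
highest point $(1+i)/2$ of this disc. To reach the next term, we let $z$ depend
on $s$.

\begin{lemma}\label{lemW}
Let $K$ be a compact subset of the half-plane $\Im z>0$. Let
$z:[s_0,+\infty)\to K$ and $\gamma:[s_0,+\infty)\to\R$ be smooth functions such
that
\[
E:=|z'|^2+\gamma^2+\sum_{j=1}^4\bigl(|z^{(j+1)}|+|\gamma^{(j)}|\bigr)\le1.
\]
Then there exists a smooth real function $\psi$ on
$[e^{s_0/2},+\infty)\times[-1,2]$ such that
\begin{align}
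|\partial_x^j\partial_t^l\psi|&\le Cx^{2-j},\qquad j=\overline{0,4},\
l=\overline{0,2},\label{w1}\\
4x^{-2}\psi(x,t)&=\Re\zeta+O(\sqrt E),\label{w2}\\
4x^{-2}\psi(x,0)&=\frac{\frac14-|z-\frac12|^2}{|1-z|^2}-\gamma,\label{w3}\\
4x^{-2}P(x,t)&=2\gamma\Im\zeta+O(E),\label{w4}\\
4x^{-2}Q(x,1)&=\bigl(\Im z+2\arg(1-z)\Re z'\bigr)^2
+O\bigl(E+|\gamma|+|\Im z'|\bigr).\label{w5}
\end{align}
Here $z$, $\gamma$, $E$ are taken at $s=2\ln x$, $\arg(1-z)\in(-\pi,0)$, and all
constants depend only on $K$.
\end{lemma}

\begin{proof}
Let $G=G(z,t)$ be the solution to $G_t+2\zeta G=i$, $G|_{t=0}=-1$. Put
\[
Z_1=-2\zeta_s\int_0^t\zeta\,dt+\gamma G,\qquad Z=\zeta+Z_1,\qquad
\psi=\frac{x^2}4\Re Z(s,t).
\]
Both $\zeta_s=z'\zeta^2/z^2$ and $Z_1$ are linear combinations of $z'$ and
$\gamma$ whose coefficients are smooth functions of $(z,t)$. Hence they are
$O(\sqrt E)$, and their derivatives with respect to $s$ of orders $1$ to $4$ are
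$O(E)$. These bounds persist after differentiation with respect to $t$. This
gives \eqref{w1} and \eqref{w2}. Since $Z_1|_{t=0}=-\gamma$, we get \eqref{w3}
from \eqref{zeta}.

From $\partial_t\zeta_s=-2\zeta\zeta_s$ it follows that
$\partial_tZ_1+2\zeta Z_1=i\gamma-2\zeta\zeta_s$. Therefore,
\begin{equation}\label{hj}
Z_t+(Z+Z_s)^2=i\gamma+r,\qquad
r=2\zeta\,\partial_sZ_1+(\zeta_s+Z_1+\partial_sZ_1)^2,
\end{equation}
and $r$, $r_s$, $r_t$ are $O(E)$. Write $Z+Z_s=m+in$ with real $m$, $n$, and put
$q=4x^{-2}Q$. Then $\psi_x=xm/2$, $\psi_{xx}=m/2+m_s$, and
\[
q=\Re Z_t+m^2,\qquad 4x^{-2}P=q_t+4mq+2mq_s+4m_sq.
\]
The real part of \eqref{hj} gives $q=n^2+\Re r$. Applying $1+\partial_s$ to the
imaginary part, we obtain $n_t+2mn+2(mn)_s=\gamma+O(E)$. Thus,
\[
4x^{-2}P=2n\bigl(n_t+2mn+2(mn)_s\bigr)+O(E)=2n\gamma+O(E).
\]
Since $n=\Im\zeta+O(\sqrt E)$ and $|\gamma|\le\sqrt E$, \eqref{w4} holds.
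Finally, $\int_0^1\zeta\,dt=-\ln(1-z)$ with the principal branch, so
\[
n|_{t=1}=\Im\bigl(z+z'(1+2\ln(1-z))\bigr)+O(E+|\gamma|).
\]
Together with $q=n^2+O(E)$, this yields \eqref{w5}.
\end{proof}

\section{Lack of null-controllability on a sequence}\label{l}

\begin{definition}
We call a state $w^0\in L^2(0,+\infty)$ \emph{null-controllable on $\Lambda$} in
time $T$ if the solution to \eqref{eq}--\eqref{ic} satisfies \eqref{ec} for some
$u\in L^\infty(0,T)$. The linear space of such states is denoted by
$\NN_T(\Lambda)$.
\end{definition}

\begin{theorem}\label{thA}
Let $\Lambda$ satisfy \eqref{dense}. Let $w$ be bounded or square integrable on
$(0,+\infty)\times(0,T)$ and satisfy \eqref{eq} in the sense of distributions. If
\begin{equation}\label{small}
w(x_k,T)=O\bigl(e^{-ax_k^2}\bigr)\quad\text{as }k\to\infty\quad
\text{for each }a>0,
\end{equation}
then $w=0$. In particular, $\NN_T(\Lambda)=\{0\}$.
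\end{theorem}

First we construct weights that are large at $t=1$ on a long interval and
negative near infinity. The curve $z(s)$ has to pass over the disc
$|z-\frac12|\le\frac12$ from right to left, and this is where the constant
$\pi^2/8$ of \eqref{dense1} is needed.

\begin{lemma}\label{lemA}
Let $b>\pi^2/8$ and $\Theta\ge2$. There exist $R>1$ and smooth real functions
$\psi_\nu$, $\nu\in\N$, on $[R,+\infty)\times[0,1]$ with the following
properties.
\begin{enumerate}
\item[\upshape(i)] With constants independent of $\nu$, each $\psi=\psi_\nu$
satisfies \eqref{w1} and
\[
P\ge\frac{\mu x^2}{s^2},\qquad\psi(x,0)\le-\frac{\mu x^2}{s^2},\qquad
Q(x,1)\le\frac{x^2}{16}\left(1+\frac b{s^2}\right)^2.
\]
\item[\upshape(ii)] For each $\nu$ there is $R_\nu$ such that
$\psi_\nu\le-\mu x^2$ on $[R_\nu,+\infty)\times[0,1]$.
\item[\upshape(iii)] For each $x\ge R$, we have
$\liminf_{\nu\to\infty}\psi_\nu(x,1)\ge\Theta x^2/4$.
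\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$ such that $8\lambda^2b>\pi^2$. Let $\delta\in(0,1/2)$ be a
small parameter, and let $s_0=1/\delta$, $R=e^{s_0/2}$. For $|\theta|\le\Theta$,
put
\[
\alpha(\theta)=-\arg\left(\frac{1-i}2-\theta\right)\in(0,\pi),\qquad
\kappa(\theta)=\lambda\,\frac{1-\theta^2/\Theta^2}{4\alpha(\theta)},\qquad
h(\theta)=\frac{2\delta^2\theta^2}{\delta^2+\theta^2}.
\]
Note that $\kappa(0)=\lambda/\pi$. Consider a solution to the equation
\begin{equation}\label{ode}
\theta'=-\kappa(\theta)\,\varepsilon,\qquad
\varepsilon=\varepsilon(s)=\frac b{s^2}+h(\theta(s)),\qquad s\ge s_0,
\end{equation}
with $\theta(s_0)\in(-\Theta,\Theta)$. The constants $\pm\Theta$ are solutions,
so $\theta$ exists for all $s\ge s_0$, stays in $(-\Theta,\Theta)$, and strictly
decreases.

Let us show that $\theta(s)\to-\Theta$ as $s\to\infty$. The limit must be a zero
of $\kappa h$, so it is either $0$ or $-\Theta$. Suppose it is $0$, and take
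$\lambda_1\in(0,\lambda)$ with $8\lambda_1^2b>\pi^2$. Then $y=s\theta$ is
positive, and for large $s$ we have
\[
\theta'\le-\frac{\lambda_1}\pi\left(\frac b{s^2}+2\theta^2\right),\qquad
sy'\le y-\frac{\lambda_1}\pi(b+2y^2)
\le\frac\pi{8\lambda_1}-\frac{\lambda_1b}\pi<0.
\]
Hence $y\to-\infty$, which is a contradiction.

In the following $O$-terms, the constants depend neither on $\delta$ nor on
$\theta(s_0)$. We have $\varepsilon=O(\delta^2)$, $h^{(j)}=O(\delta^{2-j})$, and
$(s^{-2})^{(j)}=O(\delta^js^{-2})$. We claim that
\begin{equation}\label{der}
\theta^{(j)}=O(\delta^{j-1}\varepsilon),\qquad
(h\circ\theta)^{(j)}=O(\delta^j\varepsilon),\qquad
\varepsilon^{(j)}=O(\delta^j\varepsilon),\qquad j=\overline{1,5}.
\end{equation}
The first bound is true for $j=1$. Suppose it is true up to order $j$. Each term
of $(h\circ\theta)^{(j)}$ containing $h^{(l)}$, $1\le l\le j$, is
$O(\delta^{2-l}\delta^{j-l}\varepsilon^l)=O(\delta^j\varepsilon)$, which gives the
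other two bounds up to order $j$. Also $(\kappa\circ\theta)^{(l)}=O(\delta^l)$
for $l\le j$. Differentiating \eqref{ode} $j$ times, we get the first bound for
$j+1$. This proves \eqref{der}.

Apply Lemma \ref{lemW} with
$K=\{|\Re z-\frac12|\le\Theta,\ \frac14\le\Im z\le\frac12\}$ and
\[
z=\frac12+\theta+\frac i2\bigl(1-h(\theta)\bigr),\qquad
\gamma=\sqrt\delta\,\varepsilon.
\]
By \eqref{der}, $E+|\Im z'|=O(\delta\varepsilon)$. Since $\Im\zeta$ is bounded
below by a positive constant depending only on $K$, \eqref{w4} gives the first
inequality in (i) if $\delta$ is small. Since $h\le2\theta^2$, we have
$|z-\frac12|^2=\theta^2+\frac14(1-h)^2\ge\frac14$, and \eqref{w3} gives the
second one. Next, $\arg(1-z)=-\alpha(\theta)+O(\delta^2)$ and
$0\le4\alpha\kappa\le\lambda<1$. So, for small $\delta$, \eqref{w5} gives
\[
16x^{-2}Q(x,1)=(1-h+4\alpha\kappa\varepsilon)^2+O(\sqrt\delta\,\varepsilon)
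\le(1-h+\varepsilon)^2=\left(1+\frac b{s^2}\right)^2.
\]
For large $s$ we have $\theta\le-1$, that is, $\Re z\le-\frac12$. By \eqref{zeta},
$\Re\zeta$ is then bounded above for $t\in[0,1]$ by a negative constant
depending only on $K$. Hence \eqref{w2} gives (ii) for small $\delta$. It also
gives $4x^{-2}\psi(x,1)\ge\theta(s)$ for all $x\ge R$.

Now fix $\delta$ and take solutions $\theta_\nu$ to \eqref{ode} with
$\theta_\nu(s_0)\uparrow\Theta$. By continuous dependence on the initial value,
$\theta_\nu(s)\to\Theta$ for each $s$. The corresponding weights $\psi_\nu$
satisfy (i)--(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
By \eqref{int}, $w$ is bounded on $[\delta,+\infty)\times[\delta,1]$ for each
$\delta\in(0,1)$, and
\begin{equation}\label{apr}
|w(x,t)|+|w_x(x,t)|\le Ct^{-2},\qquad x\ge1,\ t\in(0,1].
\end{equation}
Fix $b\in(\pi^2/8,c_1)$, where $c_1$ is the constant from \eqref{dense1}. Fix
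also $\Theta\ge2$, and let $\psi=\psi_\nu$ be given by Lemma \ref{lemA}. Denote
\[
Q_k=1+\frac{x_{k+1}^2}{16}\left(1+\frac b{s_k^2}\right)^2.
\]
Since $x_{k+1}^2-x_k^2=O(1)$ and $b<c_1$, we can increase $R$, independently of
$\nu$, so that $R\in\Lambda$, $R\ge2$, and
\begin{align}
&P+\psi_{xxxx}\ge2(M+2|\psi_{xx}|)^2,&&x\ge R,\ t\in[0,1],\label{R1}\\
&\ell_k\le1,\qquad(1+x_k^{-1})Q_k\le\pi^2\ell_k^{-2},&&x_k\ge R.\label{R2}
\end{align}
For $N>R+2$, put
\[
\eta(x,t)=\chi(x-R)\,\chi(xt)\,\bigl(1-\chi(x-N)\bigr),\qquad f=e^\psi\eta w.
\]
Below, the constants do not depend on $\nu$ and $N$. We have $Lf=Vf+g$, where
\[
g=e^\psi\bigl((\eta_t-\eta_{xx})w-2\eta_xw_x\bigr).
\]
On the support of $\eta$ we have $t\ge1/x$, so \eqref{apr} gives
$|g|\le Cx^3e^\psi$. Moreover, $g$ vanishes outside the sets $\{x\le R+2\}$,
$\{xt\le2\}$, and $\{x\ge N\}$. On the first set, $\psi\le C$. On the second one,
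$\psi\le\psi(x,0)+Cx^2t\le-\mu x^2s^{-2}+Cx$. On the third one,
$\psi\le-\mu x^2$ if $N\ge R_\nu$. Hence $\|g\|\le C$ for $N\ge R_\nu$. From
\eqref{car1} and \eqref{R1}, we obtain
\begin{equation}\label{bt}
\int_R^\infty\bigl(f_x^2-Qf^2\bigr)\Big|_{t=1}dx\le2\|g\|^2\le C,\qquad
N\ge R_\nu.
\end{equation}

On an interval $I_k=[x_k,x_{k+1}]$ with $x_k\ge R$, write $f(\cdot,1)=f_0+f_1$,
where $f_1$ is affine and $f_0$ vanishes at both endpoints. Due to \eqref{small}
and \eqref{w1}, $|f_1|\le Ce^{-x_k}$ on $I_k$. Using
$f^2\le(1+x_k^{-1})f_0^2+(1+x_k)f_1^2$, \eqref{R2}, and Wirtinger's inequality,
we get, at $t=1$,
\[
\int_{I_k}(Q+1)f^2\le Q_k\int_{I_k}f^2
\le\int_{I_k}(f_0')^2+Cx_k^3e^{-2x_k}\ell_k
\le\int_{I_k}f_x^2+C\int_{I_k}x^3e^{-2x}dx.
\]
In the last step we used that $f_0'$ is orthogonal to the constant $f_1'$.
Summing over $k$ and applying \eqref{bt}, we obtain $\int f(x,1)^2dx\le C$. Let
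first $N\to\infty$ and then $\nu\to\infty$. By Fatou's lemma and
Lemma \ref{lemA}\,(iii),
\[
\int_{R+2}^\infty e^{\Theta x^2/2}\,w(x,1)^2\,dx<\infty.
\]
Due to \eqref{apr}, for $x\ge1$ we have
\[
w(x,1)^2\le\int_x^{x+1}\bigl(w^2+2|ww_x|\bigr)\Big|_{t=1}
\le C\,\|w(\cdot,1)\|_{L^2(x,x+1)}.
\]
Since $\Theta$ is arbitrary, $w(x,1)=O(e^{-ax^2})$ for each $a>0$. By Theorem
\ref{thE}, $w=0$ on $(\delta,+\infty)\times[\delta,1]$ for each $\delta\in(0,1)$.
Thus $w=0$. For the solution to \eqref{eq}--\eqref{ec}, continuity in $L^2$ at
$t=0$ then gives $w^0=0$.
\end{proof}

\begin{corollary}
Let $\Lambda$ satisfy \eqref{dense}, and let $F:\R\to\R$ be locally Lipschitz.
Two bounded solutions to $w_t=w_{xx}+F(w)$ on $(0,+\infty)\times(0,T)$ that agree
at the points $(x_k,T)$, $k\in\N$, coincide.
\end{corollary}

Indeed, their difference satisfies \eqref{eq} with a bounded potential.

\section{Controllability on a sequence}\label{c}

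\begin{definition}
Let $\omega=\{\omega_k\}_{k=1}^\infty$ be a real sequence. We call a state
$w^0\in L^2(0,+\infty)$ \emph{controllable to $\omega$ on $\Lambda$} in time $T$
if, for some $u\in L^\infty(0,T)$, the solution to \eqref{eq}--\eqref{ic}
satisfies $w(x_k,T)=\omega_k$ for all $k\in\N$.
\end{definition}

\begin{theorem}\label{thB}
Let $\Lambda$ satisfy \eqref{sparse}, and let $\omega^T_k=O(e^{-ax_k^2})$ for some
$a>1/(8T)$. Then the states controllable to $\omega^T$ on $\Lambda$ in time $T$
are dense in $L^2(0,+\infty)$. In particular, $\NN_T(\Lambda)$ is dense in
$L^2(0,+\infty)$.
\end{theorem}

First we choose a weight with $P<0$, which is fixed throughout this section. This
time $z(s)$ tends to the highest point of the disc along its boundary:
\[
z=\frac12\bigl(1+\sin\vartheta+i\cos\vartheta\bigr),\qquad
\vartheta=\frac\pi{2s}+s^{-3/2},\qquad\gamma=-s^{-11/4}.
\]
We have $E+|\Im z'|=O(s^{-3})$ and $\arg(1-z)=-\pi/4+O(s^{-1})$. Therefore,
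\begin{align*}
\Im z+2\arg(1-z)\Re z'
&=\frac12\left(1-\frac{\vartheta^2}2-\frac\pi2\vartheta'\right)+O(s^{-3})\\
&=\frac12\left(1+\frac{\pi^2}{8s^2}+\frac\pi4s^{-5/2}\right)+O(s^{-3}).
\end{align*}
Lemma \ref{lemW} gives a function $\psi$, defined for large $x$ and
$t\in[-1,2]$, that satisfies \eqref{w1} and
\begin{gather}
P\le-\mu x^2s^{-11/4},\qquad\psi(x,0)=\frac{x^2}4s^{-11/4},\qquad
\psi(x,1)=\frac{x^2}8+o(x^2),\label{b1}\\
\sqrt{Q(x,1)}=\frac x4\left(1+\frac{\pi^2}{8s^2}+\frac\pi4s^{-5/2}
+O(s^{-11/4})\right).\label{b2}
\end{gather}
Next we construct approximate solutions concentrated near the points $(x_k,1)$.
Denote
\[
\rho_k(x,t)=1+x_k|x-x_k|+x_k^2(1-t),\qquad t\le1.
\]

\begin{lemma}\label{lemP}
Let \eqref{sparse1} hold. For each sufficiently large $k$ there exists a smooth
real function $f_k$ on $\R\times(-\infty,1]$, supported in the set
$\{|x-x_k|<1,\ 1-t<1/x_k\}$, such that $f_k(x_j,1)=\delta_{jk}$ for all $j\in\N$
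and
\begin{equation}\label{peak}
|f_k|+|Lf_k|\le Cx_k^{1/4}\rho_k^{-3},
\end{equation}
where $C$ does not depend on $k$.
\end{lemma}

\begin{proof}
Denote $X=x_k$, $y=x-X$, $\tau=1-t$, and
\[
\beta=\psi_x(X,1)=O(X),\qquad\Omega=\sqrt{Q(X,1)}\sim\frac X4,\qquad
\Delta=\frac X{\ln^3X}.
\]
Consider the numbers $y_j=x_j-X$ that lie in $[-1,1]$. Comparing \eqref{sparse1}
with \eqref{b2}, we see that, for large $X$, their mutual distances are at least
$\pi/(\Omega-3\Delta)$. By Theorem \ref{thI} and duality, there is a complex
function $B_0$, supported in $\{|\sigma|\le\Omega-2\Delta\}$, such that
$\|B_0\|_{L^2}\le\Delta^{-1/2}$ and
$\int B_0(\sigma)e^{iy_j\sigma}d\sigma=\delta_{jk}$ for these $j$. Let $B$ be the
convolution of $B_0$ with $\Delta^{-1}\varphi(\cdot/\Delta)$, where
$\varphi\in C_0^\infty(-1,1)$ is fixed and $\int\varphi=1$. Since $y_k=0$, the
function $B$ satisfies the same equalities. It is supported in
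$\{|\sigma|\le\Omega-\Delta\}$, and
$\|B^{(l)}\|_{L^1}\le C\Delta^{-l}\ln^{3/2}X$ for $l=\overline{0,4}$. Put
\[
v(x,t)=\int B(\sigma)\,e^{i\sigma y}\,
e^{-\tau(\Omega^2-\sigma^2-2i\beta\sigma)}\,d\sigma.
\]
On the support of $B$ we have $\Omega^2-\sigma^2\ge\Omega\Delta$. Integrating by
parts $l$ times and using $\sqrt\tau\le X^{-1}+X\tau$, we get
\[
|y|^l\bigl(|v|+X^{-1}|v_x|\bigr)
\le C\ln^{3/2}X\,\bigl(\Delta^{-1}+X\tau\bigr)^le^{-\Omega\Delta\tau},
\qquad l=\overline{0,4}.
\]
Hence $\rho_k^4(|v|+X^{-1}|v_x|)$ is bounded by a constant times a power of
$\ln X$. In particular,
\begin{equation}\label{vv}
|v|+X^{-1}|v_x|\le CX^{1/4}\rho_k^{-4}.
\end{equation}

Put $r=\psi(x,t)-\psi(X,1)-\beta y+\psi_t(X,1)\tau$. Since
$\Omega^2=\beta^2+\psi_t(X,1)$, we have
\[
e^rv=e^{\psi-\psi(X,1)}\int B(\sigma)\,
e^{(i\sigma-\beta)y-(i\sigma-\beta)^2\tau}\,d\sigma.
\]
The last integral solves the heat equation, so $L(e^rv)=0$. By Taylor's formula
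and \eqref{w1}, $|r|\le C(|y|+X\tau)^2\le C$ for $|y|\le1$, $0\le\tau\le1/X$. Fix
a real $\chi_0\in C_0^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and
define
\[
\eta=\chi_0(y)\chi_0(X\tau),\qquad f_k=\eta\,e^r\Re v.
\]
Then $f_k(x_j,1)=\delta_{jk}$ for all $j$, and
\[
Lf_k=e^r\Re\bigl((\eta_t-\eta_{xx})v-2\eta_x(v_x-\beta v)\bigr).
\]
By \eqref{vv}, $|f_k|\le CX^{1/4}\rho_k^{-4}$ and $|Lf_k|\le CX^{5/4}\rho_k^{-4}$.
Since $\rho_k\ge X/2$ wherever $Lf_k\ne0$, we obtain \eqref{peak}.
\end{proof}

Let $Y$ be the Hilbert space of real sequences $\omega$ with the norm
\[
\|\omega\|_Y=\Bigl(\sum_{k=1}^\infty p_k\omega_k^2\Bigr)^{1/2},\qquad
p_k=x_k^{-3}e^{2\psi(x_k,1)}=e^{x_k^2/4+o(x_k^2)}.
\]
For the finitely many $k$ such that $\psi(x_k,1)$ is not defined, we put $p_k=1$.
Condition \eqref{sparse1} gives $x_k^2\ge\mu k$. Therefore, for each $a>1/8$,
\begin{equation}\label{comp}
\text{the set }\bigl\{\omega\mid\forall k\in\N\ \ |\omega_k|\le e^{-ax_k^2}\bigr\}
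\text{ is a compact subset of }Y.
\end{equation}

\begin{lemma}\label{lemS}
Let \eqref{sparse1} hold. There exist $R>0$ and a linear map
$Y\ni\omega\mapsto w_\omega$ such that $w_\omega$ solves $w_t=w_{xx}+Vw$ in
$(R,+\infty)\times(-1,1)$, $w_\omega(x_k,1)=\omega_k$ for $x_k\ge R+2$, and
\begin{equation}\label{wo}
|w_\omega(x,t)|\le Cx^2e^{-\psi(x,t)}\|\omega\|_Y,\qquad
x\ge R+1,\ t\in[-\tfrac12,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $R$ be large and $D=(R,+\infty)\times(-1,2)$. Until $R$ is fixed, the
constants do not depend on it. Since $V$, $\psi_{xx}$, $\psi_{xxxx}$ are bounded,
\eqref{car2} and \eqref{b1} give
\[
\|x^{3/4}\varphi\|\le\|(L^*-V)\varphi\|,\qquad\varphi\in C_0^\infty(D).
\]
Let $x^{-3/4}g\in L^2(D)$. Then the functional
$(L^*-V)\varphi\mapsto\iint g\varphi$ is well defined, and its norm is at most
$\|x^{-3/4}g\|$. Let $\mathcal Gg$ represent it in the closure of
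$(L^*-V)C_0^\infty(D)$ in $L^2(D)$. The map $\mathcal G$ is linear, and
\[
(L-V)\mathcal Gg=g\ \text{ in }D,\qquad\|\mathcal Gg\|\le\|x^{-3/4}g\|.
\]
By \eqref{w1}, the oscillation of $\psi$ on $\Pi_{1/x}(x,t)$ is bounded. Applying
\eqref{int} to $e^{-\psi}\mathcal Gg$, we get
\begin{equation}\label{Gp}
(\mathcal Gg)(x,t)^2\le Cx^3\iint_{\Pi_{1/x}(x,t)}
\bigl((\mathcal Gg)^2+x^{-4}g^2\bigr)\le Cx^3\|x^{-3/4}g\|^2
\end{equation}
for $x\ge R+1$, $t\in[-\frac12,1]$. We have $\ell_k\ge12/x_k$ for $x_k\ge R$, so
the corresponding rectangles $\Pi_{1/x_k}(x_k,1)$ are disjoint. Hence
\begin{equation}\label{Gs}
\sum_{x_k\ge R+2}x_k^{-3}(\mathcal Gg)(x_k,1)^2\le C\|x^{-3/4}g\|^2.
\end{equation}

Let $Y_R$ be the space of real sequences $b=\{b_k\}$, indexed by the $k$ with
$x_k\ge R+2$, with the norm $|b|_*=(\sum x_k^{-3}b_k^2)^{1/2}$. For $b\in Y_R$,
consider the locally finite sum $F=\sum b_kf_k$. Put $g=(L-V)F$ for $t<1$ and
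$g=0$ for $t>1$. Since $\ell_k\ge12/x_k$, we have
$\sum_{|x-x_k|<1}\rho_k(x,t)^{-3}\le C$. So \eqref{peak} and the Cauchy--Schwarz
inequality give, for $t\le1$,
\[
|F|\le Cx^{7/4}|b|_*,\qquad
g^2\le C\sum_{|x-x_k|<1}b_k^2\,x_k^{1/2}\rho_k^{-3}.
\]
Since $\iint_{t<1}\rho_k^{-3}=x_k^{-3}$, we obtain
\begin{equation}\label{gs}
\|x^{-3/4}g\|^2\le C\sum b_k^2x_k^{-4}\le CR^{-1}|b|_*^2.
\end{equation}
The function $f^b=F-\mathcal Gg$ satisfies $(L-V)f^b=0$ in
$(R,+\infty)\times(-1,1)$, and $f^b(x_k,1)=b_k-(\mathcal Gg)(x_k,1)$. By
\eqref{Gs} and \eqref{gs}, the operator $b\mapsto\{f^b(x_k,1)\}$ in $Y_R$ differs
from the identity by at most $CR^{-1/2}$ in norm. Fix $R$ so that it is
invertible. For $\omega\in Y$, find $b\in Y_R$ such that
$f^b(x_k,1)=e^{\psi(x_k,1)}\omega_k$ for $x_k\ge R+2$. Then
$|b|_*\le C\|\omega\|_Y$, and we put $w_\omega=e^{-\psi}f^b$. Estimate \eqref{wo}
follows from \eqref{Gp}, \eqref{gs}, and the bound for $F$.
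\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
For bounded $w^0$ and $h$, denote by $\mathcal W[w^0,h]$ the bounded solution to
the Cauchy problem
\[
w_t=w_{xx}+Vw+h\ \text{ in }\R\times(0,1),\qquad w(\cdot,0)=w^0,
\]
and by $\mathcal S(w^0,h)$ the sequence of its values at the points $(x_k,1)$. If
$w^0$ and $h$ vanish for $|x|>N$, then \eqref{gam} gives
\begin{equation}\label{cs}
|\mathcal S(w^0,h)_k|\le C_Ne^{-x_k^2/5}
\bigl(\|w^0\|_{L^\infty}+\|h\|_{L^\infty}\bigr),\qquad k\in\N.
\end{equation}
In this case $\mathcal S(w^0,h)\in Y$ by \eqref{comp}. The controls will be the
traces at $x=0$ of solutions with sources from
$\mathcal H=C_0^\infty((-2,-1)\times(0,1))$.

First we use the initial state. Let $\chi_1(x)=\chi(x-R-1)$, where $R$ is given
by Lemma \ref{lemS}. For $\omega\in Y$, put
\[
J\omega=\chi_1w_\omega(\cdot,0),\qquad
h_\omega=-\chi_1''w_\omega-2\chi_1'\partial_xw_\omega,
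\]
both extended by zero to the whole axis. By \eqref{wo} and \eqref{b1}, $J$ is a
bounded operator from $Y$ to $L^2\cap L^\infty$. The function $h_\omega$ vanishes
for $x\notin[R+2,R+3]$, and $|h_\omega|\le C\|\omega\|_Y$ for $t\in[0,1]$ by
\eqref{wo} and the interior estimates. Uniqueness for the Cauchy problem gives
$\chi_1w_\omega=\mathcal W[J\omega,h_\omega]$. Hence
$\mathcal S(J\omega,h_\omega)_k=\omega_k$ for $x_k\ge R+3$, and the finitely many
remaining terms are $O(\|\omega\|_Y)$. Applying \eqref{cs} to
$\mathcal S(0,h_\omega)$, we obtain
\[
\mathcal S(J\omega,0)=\omega+\mathcal K\omega,\qquad
|(\mathcal K\omega)_k|\le Ce^{-x_k^2/5}\|\omega\|_Y,\quad k\in\N.
\]
By \eqref{comp}, $\mathcal K$ is a compact operator in $Y$. So the range of
$\omega\mapsto\mathcal S(J\omega,0)$ is closed and has finite codimension.

Next we show that $\mathcal S(0,\mathcal H)$ is dense in $Y$. Let a bounded
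functional $\omega\mapsto\sum d_k\omega_k$ on $Y$ vanish on this subspace. Then
$|d_k|\le C\sqrt{p_k}\le Ce^{x_k^2/7}$. By \eqref{gam}, the series
\[
v(\xi,\tau)=\sum_{k=1}^\infty d_k\Gamma(x_k,1;\xi,\tau)
\]
converges locally uniformly in $\R\times(0,1)$, so $v_\tau+v_{\xi\xi}+Vv=0$ there
and $v\in W^{2,1}_{2,\mathrm{loc}}$. For all $h\in\mathcal H$ we have
$\iint vh=\sum d_k\mathcal S(0,h)_k=0$. Hence $v=0$ on $(-2,-1)\times(0,1)$, and
$v=0$ everywhere by Theorem \ref{thU}. For $\varphi\in C_0^\infty(\R)$,
\eqref{gam} and dominated convergence give
\[
0=\lim_{\tau\to1^-}\int v(\xi,\tau)\varphi(\xi)\,d\xi
=\sum_{k=1}^\infty d_k\varphi(x_k).
\]
Thus $d_k=0$ for all $k$, and the density is proved.

A dense subspace is mapped onto the quotient by any closed subspace of finite
codimension. Therefore, there is a finite-dimensional subspace
$\mathcal H_0\subset\mathcal H$ such that the bounded operator
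$(\omega,h)\mapsto\mathcal S(J\omega,h)$ maps $Y\times\mathcal H_0$ onto $Y$.

Now let $w^1\in C_0^\infty(0,+\infty)$ and $\varepsilon>0$. Both $\omega^T$ and
$\mathcal S(w^1,0)$ belong to $Y$. Choose $h^1\in\mathcal H$ such that
$\|\omega^T-\mathcal S(w^1,h^1)\|_Y<\varepsilon$. By the open mapping theorem,
there exist $\omega\in Y$ and $h\in\mathcal H_0$ such that
\[
\mathcal S(w^1+J\omega,\,h^1+h)=\omega^T,\qquad
\|J\omega\|_{L^2}\le C\|\omega\|_Y\le C\varepsilon,
\]
where the constants do not depend on $\varepsilon$. The function
$w=\mathcal W[w^1+J\omega,h^1+h]$ is bounded and continuous, belongs to
$C([0,1];L^2(\R))$, and satisfies $w_t=w_{xx}+Vw$ for $x>-1$. So its restriction
to $x>0$ is the solution to \eqref{eq}--\eqref{ic} with $w^0=w^1+J\omega$ and the
bounded control $u=w(0,\cdot)$. Hence $w^0$ is controllable to $\omega^T$ on
$\Lambda$, and $\|w^0-w^1\|_{L^2}\le C\varepsilon$. Since $C_0^\infty(0,+\infty)$
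is dense in $L^2(0,+\infty)$, the theorem is proved.
\end{proof}

\section{Examples}\label{ex}

In the first two examples, $V$ is an arbitrary bounded real potential, and we
apply Theorems \ref{thA} and \ref{thB}.

\begin{example}
Let $x_k=\beta k^\alpha$, where $\alpha,\beta>0$. Then
$x_k(x_{k+1}-x_k)=\alpha\beta^2k^{2\alpha-1}(1+O(1/k))$. If $\alpha<1/2$, then
$\NN_T(\Lambda)=\{0\}$ for all $T$. If $\alpha>1/2$, then $\NN_T(\Lambda)$ is
dense for all $T$. If $\alpha=1/2$, then $\NN_T(\Lambda)$ is dense for
$T\le\beta^2/(8\pi)$ and equals $\{0\}$ for $T>\beta^2/(8\pi)$.
\end{example}

\begin{example}
Let $\sigma\in\R$ and, for large $k$,
\[
x_k^2=8\pi Tk\left(1-\frac\sigma{\ln^2k}\right).
\]
Since $\ln k=2\ln x_k+O(1)$, we have
\[
x_{k+1}-x_k=\frac{4\pi T}{x_k}\left(1-\frac\sigma{4\ln^2x_k}
+O\Bigl(\frac1{\ln^3x_k}\Bigr)\right).
\]
Hence $\NN_T(\Lambda)$ is dense for $\sigma\le\pi^2/8$ and equals $\{0\}$ for
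$\sigma>\pi^2/8$.
\end{example}

In the last two examples, $V=0$, which is the system studied in \cite{FK}.

\begin{example}
Let $\varepsilon>0$, $T_1=T+\varepsilon$, and
\[
w(x,t)=-\Im\left[\left(\frac{T_1-iT_1}{t+\varepsilon-iT_1}\right)^{1/2}
\exp\left(-\frac{x^2}{4(t+\varepsilon-iT_1)}\right)\right].
\]
Then $w^0=w(\cdot,0)\in L^2(0,+\infty)$, the control $u=w(0,\cdot)$ is bounded,
and
\[
w(x,T)=e^{-\frac{x^2}{8T_1}}\sin\frac{x^2}{8T_1}.
\]
This is an explicit nonzero state that is null-controllable on the sequence
$x_k=\sqrt{8\pi T_1k}$. For $\varepsilon=0$ the initial state is bounded but not
square integrable. So a single Gaussian of this form does not reach the sequence
$\sqrt{8\pi Tk}$, although Theorem \ref{thB} covers it and slightly denser ones.
\end{example}

\begin{example}
The dense set in Theorem \ref{thB} cannot be replaced by the whole space. Let
$w^0(x)=e^{-x}$. By \cite[(3.9)]{FK}, the end state is the sum of a term
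equivalent to $e^{T-x}$ as $x\to+\infty$ and a term whose absolute value is at
most $\|u\|_{L^\infty}e^{-x^2/(4T)}$. Hence, for each bounded control,
$w(x,T)>0$ for all large $x$. Thus $w^0\notin\NN_T(\Lambda)$ for any sequence
$x_k\uparrow+\infty$.
\end{example}

\end{document}
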